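\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Subspace Learning under Contiguous Occlusion up to the Four-Occluder Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Robust non-negative matrix factorization (NMF) is routinely tested on images with a large block painted over, but little is proved about this task. We let an adversary overwrite every image arbitrarily inside one of $K$ known regions, called occluders. For generic coefficients and enough images, we prove that the coefficients are determined up to a change of basis, under every such attack, if and only if no nonzero image in the subspace is supported on four occluders. For fixed $K$, we reach this limit with a randomized polynomial-time algorithm. It also recovers the basis outside one occluder, tolerates inverse-polynomial noise, and needs neither incoherence nor random occlusions. Given polynomially many images, arbitrary coefficients become generic after an inverse-polynomial random perturbation. The exponents depend on $K$. For noiseless $m$-pixel images, a basis in general position and convex occlusions of $\alpha m$ pixels, the algorithm handles every rank $r\le(1-4\alpha-\varepsilon)m$ for fixed $\varepsilon>0$, whereas square blocks rule out $r>(1-4\alpha)m$. In the same setting, $32r(r+1)$ images suffice against a square block of side at most $(\sqrt m-3\lceil\sqrt r\rceil)/2$. By contrast, the global minimizers of entrywise losses, including the Truncated Cauchy loss, can fail once $\alpha>4/r$.
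\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{N}{on-negative} matrix factorization (NMF, \cite{lee}) writes a collection of images as $V\approx WH$. The columns of $W$ span a subspace, and the columns of $H$ serve as features for clustering and recognition. Real images are often partly hidden by other objects, such as the sunglasses and scarves of the AR database \cite{ar}. These errors are large and contiguous. They may affect every training image, and they may have low rank themselves.

The usual response is to change the loss, for example to the $L_1$ \cite{lam}, Huber or correntropy loss \cite{du}. Guan \textit{et al}. \cite{guan} introduced the Truncated Cauchy loss and singled out contiguous occlusion as a challenge that $L_1$ and nuclear norm methods do not meet. In their experiments, Truncated CauchyNMF still produced useful features when a block covered up to about $40\%$ of each face. Their theory bounds the generalization error of the objective, and does not say whether the features of the clean images are recovered. Robust principal component analysis (PCA) has recovery theorems, but they assume randomly scattered errors \cite{candes} or a corrupted fraction of order $1/r$ at rank $r$ \cite{hsu,netrapalli}. Two questions therefore remain. How much contiguous occlusion can be removed when the subspace is unknown and no image is known to be clean? Can that limit be reached efficiently?

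We answer both questions for generic coefficients, in a model where an adversary overwrites each image inside one of a fixed number of known regions. The limit is a covering condition: no four regions together may contain the support of a nonzero image of the subspace. Our algorithm reaches it without minimizing an entrywise loss. Occluded images satisfy polynomial equations of bounded degree, whatever the occlusions contain. The difficulty is that the adversary can make the images satisfy many further equations, which hide the useful ones. We give a sieve that works with all of these equations at once and never has to tell them apart.

Our contributions are the following. (1) We prove that the four-occluder condition is necessary and sufficient for identifying generic coefficients up to a change of basis. (2) For a fixed number of occluders and polynomially many images, we recover generic coefficients in polynomial time whenever the condition holds, and the recovery is stable under inverse-polynomial noise. (3) For noiseless images and a basis in general position, we deduce the optimal tradeoff between rank and convex occluded area, up to any fixed slack, and we give a quadratic version of the algorithm for square blocks. We also show that entrywise losses can fail far inside the recoverable range. The results are theoretical, and the exponents in the general theorem are large.

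Section \ref{sec:model} states the model and the main theorems, and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:related} discusses earlier work, Section \ref{sec:shapes} treats particular shapes, and Section \ref{sec:conc} concludes. The appendices contain the proofs.

\section{Factorization under Adversarial Occlusion}\label{sec:model}
Let $\Omega_1,\dots,\Omega_K\subseteq[m]=\{1,\dots,m\}$, with $K\ge2$, be known sets of pixels, called \emph{occluders}. They may overlap. We observe $V=[v_1,\dots,v_n]$, where
\begin{equation}\label{eq:model}
v_j=Wh_j+e_j+z_j,\quad \mathrm{supp}(e_j)\subseteq\Omega_{t_j},\quad\|z_j\|\le\sigma .
\end{equation}
Here $W\in\R^{m\times r}$ and $H=[h_1,\dots,h_n]\in\R^{r\times n}$, scaled so that $\|W\|\le1$ and $\|h_j\|\le1$. The types $t_j$, the errors $e_j$ and the noise vectors $z_j$ are unknown. An adversary chooses them after seeing $W$ and $H$, and the errors may have any magnitude. An occluder only has to contain the damaged pixels, so a fixed number of occluders can cover all positions of a moving object (see Section \ref{sec:shapes}). Our recovery results allow real factors, and our negative results use non-negative factors and data.

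We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sv_i$ for the $i$-th largest singular value, $V_S$ for the columns indexed by $S$, and $U$ for the column space of $W$. The projection $P_t$ sets the pixels of $\Omega_t$ to zero. Several subscripts denote a product, as in $P_{st}=P_sP_t$. We put $I_t=\{j:t_j=t\}$.

\begin{defn}
$W$ satisfies the \emph{four-occluder condition} with margin $\mu>0$ if $\sv_r(P_{ss'tt'}W)\ge\mu$ for all $s,s',t,t'\in[K]$.
\end{defn}

If $W$ has rank $r$, this holds for some $\mu$ exactly when no nonzero vector of $U$ is supported on four occluders. A \emph{form} is a homogeneous polynomial, and its norm $\|f\|$ is the Euclidean norm of its coefficients. Thus $|f(h)|\le\|f\|$ when $\|h\|\le1$.

\begin{defn}
For $0<\lambda\le1$, $H$ is \emph{$(D,q,\lambda)$-generic} if, for every form $f$ of degree $D$, fewer than $q$ columns satisfy $|f(h_j)|<\lambda\|f\|$.
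\end{defn}

Multiplying by a power of one coordinate shows that the same property then holds in all lower degrees. In particular,
\begin{equation}\label{eq:span}
\sv_r(H_S)\ge\lambda\quad\text{whenever }|S|\ge q .
\end{equation}
Genericity is a deterministic property, and a small perturbation produces it. Let $N_D=\binom{r+D-1}{D}$.

\begin{lema}\label{lem:generic}
(a) If the entries of $H$ have a joint density, then almost surely $H$ is $(D,N_D,\lambda)$-generic for some $\lambda>0$.

(b) Let the $h_j$ be independent and uniform on arbitrary cubes $\bar h_j+[0,\rho]^r$ inside the unit ball, with $0<\rho\le1$. Let $0<\delta\le1$ and $\lambda=(c\rho\delta/D)^D$, where $c>0$ is a small absolute constant. If $n\ge6\delta^{-1}N_D\ln(3/\lambda)$, then $H$ is $(D,\lceil\delta n\rceil,\lambda)$-generic with probability at least $1-e^{-\delta n/6}$.
\end{lema}

\subsection{Recovery Ability}
Even clean data determine $H$ only up to an invertible $r\times r$ matrix in general, so our target is its row space. For $\sigma=0$, call a pair $(W',H')$ of inner dimension $r$ an \emph{explanation} of $V$ if every column of $V-W'H'$ is supported on an occluder.

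\begin{thm}\label{thm:ident}
Let $\sigma=0$, and let every $r$ columns of $H$ be linearly independent.

(a) If the four-occluder condition holds and $n\ge K^2r$, then in every explanation $(W',H')$ of $V$, the matrices $H'$ and $H$ have the same row space.

(b) Suppose the condition fails, $W\ge0$, $H>0$ and $n\ge2r$. Then some $V\ge0$ is explained both by $(W,H)$ and by a non-negative pair $(W',H')$ with a different row space. The matrix $H'$ can be taken arbitrarily close to $H$.
\end{thm}

The last sentence shows that requiring $H'$ to be generic does not restore uniqueness. Our main result is that the same condition suffices for efficient and stable recovery. We count real arithmetic operations and treat the singular value decomposition as a primitive.

\begin{thm}\label{thm:main}
Fix $K$ and let $D=K^{K+1}$. There are constants $c_K,C_K>0$ with the following property. Suppose that $W$ satisfies the four-occluder condition with margin $\mu$, that $H$ is $(D,q,\lambda)$-generic, and that
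\[
n\ge(2K)^{K+1}q,\qquad 0\le\sigma\le\Big(\frac{\mu\lambda}{2mn}\Big)^{C_K}.
\]
Given $V$, $r$, $\sigma$ and the occluders, Algorithm \ref{alg:main} runs in time polynomial in $m$ and $n$. With probability at least $1-1/n$ over its own randomness, it returns $\hat W\in\R^{m\times r}$ and $\hat H\in\R^{r\times n}$ such that
\begin{equation}\label{eq:main}
\max_j\|M\hat h_j-h_j\|\le\sigma^{c_K},\quad
\|P_t(\hat WM^{-1}-W)\|\le\sigma^{c_K}
\end{equation}
for some invertible $M$ and some $t\in[K]$. In particular, recovery is exact when $\sigma=0$.
\end{thm}

\textit{\textbf{Remark 1}}. The coefficients of every image are recovered. There is no restriction on the rank beyond the necessary condition of Theorem \ref{thm:ident}, and none on how often a pixel is occluded. The exceptional occluder in \eqref{eq:main} cannot be avoided: if $\Omega_1$ is painted black in all images, then $V$ says nothing about those rows of $W$.

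\textit{\textbf{Remark 2}}. By Lemma \ref{lem:generic}(b), the theorem applies to arbitrary coefficients after a perturbation of size $\rho$, with $O_K(r^D\ln(2/\rho))$ images. The admissible noise is then polynomial in $\mu\rho/(mn)$. Heavy-tailed noise of small scale is included: Cauchy entries of scale $\gamma$ obey \eqref{eq:model} with $\sigma=\gamma m^{3/2}n^2$, with probability at least $1-1/n$.

When the occlusions move around, the clean images can be restored completely.

\begin{cor}\label{cor:whole}
In Theorem \ref{thm:main}, let $\sigma=0$. Suppose that, for every pixel $i$,
(i) at most $n/2-q$ images have an error at $i$, and
(ii) at least $(K+1)q$ images have an error whose support fits in no occluder containing $i$.
Then $WH$ can be computed exactly in polynomial time, with probability at least $1-1/n$.
\end{cor}

Any method for clean NMF, such as \cite{gillis} in the separable case, can then be applied to obtain non-negative parts.

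\subsection{Robustness Analysis}
Entrywise robust NMF models solve
\begin{equation}\label{eq:loss}
\min_{W'\in\R_+^{m\times r},\,H'\in\R_+^{r\times n}}\ \sum_{ij}\psi\big((V-W'H')_{ij}\big),
\end{equation}
where $\psi$ is even and nondecreasing on $[0,\infty)$, and $\psi(0)=0<\psi(1)$. This covers the Truncated Cauchy loss with any scale and truncation level. Such an objective can prefer an occluder to a true part.

\begin{thm}\label{thm:loss}
Let $W,H\ge0$, and let $H$ be $(1,q,\lambda)$-generic with $n\ge8q$. Suppose that some column of $W$ has at most $s$ nonzero entries, and let $\Omega$ be a set of more than $4s$ pixels. One can alter $\lceil n/4\rceil$ images on $\Omega$, keeping them non-negative, so that for every $\psi$ as above, no minimizer $H'$ of \eqref{eq:loss} has the row space of $H$.
\end{thm}

For example, let $r=p^2$, color the pixel $(x,y)$ by $(x\bmod p,\,y\bmod p)$, and let the columns of $W$ be the normalized indicators of the colors. Then a block covering more than a fraction $4/r$ of the image defeats all these losses, even under global optimization. For the same $W$ and generic $H$, Theorem \ref{thm:patch} below tolerates square blocks covering nearly a quarter of every image when $r\ll m$.

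\section{Polynomial Sieve Algorithm}\label{sec:alg}
The algorithm first discards images until those that remain have rank $r$ outside two occluders. This gives a list of candidates for $H$, one of which is accurate. It then uses the list to find a large set of images whose errors all lie in a single occluder, and decodes every image against that set.

Put $\Lambda=2mn/(\mu\lambda)$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le\Lambda^Cb$ for a constant $C$ that depends only on $K$ and on the degree $d$ below. The symbol $O_*(b)$ denotes a quantity of norm $\lesssim b$. A matrix $M$ is \emph{well conditioned} if $\|M\|,\|M^{-1}\|\lesssim1$. We use a bounded number of such estimates and choose $C_K$ last. Hence, for fixed $u>u'>0$,
\begin{equation}\label{eq:absorb}
a\lesssim\sigma^u\ \Rightarrow\ a\le\sigma^{u'},\qquad
a\gtrsim1\ \Rightarrow\ a>\sigma^{u'} .
\end{equation}
All tolerances are fixed positive powers of $\sigma$, and all arguments include the case $\sigma=0$.

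\subsection{Sieve-based Outlier Rejection}
Delete the most frequent occluder. At least $n/K$ of the resulting vectors $x_j$ are clean, and the others lie near $K$ unknown subspaces. We want to keep all the clean vectors, together with vectors from only one of these subspaces.

Fix a degree $d\ge2$ and let $J=\{j:\|x_j\|\le2\}$. On the symmetric tensors in $(\R^m)^{\otimes d}$, consider
\[
\Sigma=\sum_{j\in J}x_j^{\otimes d}(x_j^{\otimes d})^T .
\]
Let $\Pi$ be the orthogonal projection of $(\R^m)^{\otimes d}$ onto the span of the symmetric eigenvectors of $\Sigma$ with eigenvalue at most $\sigma$. Define the symmetric multilinear map
\begin{equation}\label{eq:F}
F(y_1,\dots,y_d)=\Pi(y_1\otimes\cdots\otimes y_d).
\end{equation}
For $d=2$ and $\sigma=0$, the equation $F(x_i,x_j)=0$ says that $x_ix_j^T+x_jx_i^T$ is a linear combination of the matrices $x_kx_k^T$, $k\in J$. The clean vectors form a clique for this relation. If two subspaces cover the data, then every clique lies in one of them. Algorithm \ref{alg:sieve} finds a clique containing the clean vectors by filtering against a few random references.

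\begin{algorithm}
\caption{Polynomial Sieve}\label{alg:sieve}
\begin{algorithmic}[1]
\REQUIRE $x_1,\dots,x_n\in\R^m$, $d$, $K$, $\sigma$.
\STATE Compute $J$ and $F$, and put $\tau_l=\sigma^{1/(l+2)}$.
\FOR{$4Kdn^d$ independent trials}
\STATE Draw a multiset $R$ of $\kappa=\lceil\log_K(2dn^{d-1})\rceil$ independent uniform indices in $[n]$. Set $S_0=J$.
\STATE For $l=1,\dots,d$, let $S_l$ consist of the $j\in S_{l-1}$ with
$\|F(x_{j_1},\dots,x_{j_{l-1}},x_j,x_i,\dots,x_i)\|\le\tau_l$
for all $j_1,\dots,j_{l-1}\in S_{l-1}$ and all $i\in R$.
\STATE Output $S_d$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $\epsilon_1=\sigma^{1/(2d(d+2))}$.

\begin{lema}\label{lem:sieve}
Let $H$ be $(d,q,\lambda)$-generic with $n\ge K^2q$. Suppose that $\|x_j-Ah_j\|\le\sigma$ for all $j$ in a set $I$ with $|I|\ge n/K$, where $\|A\|\le1$. With probability at least $1-e^{-n}$, Algorithm \ref{alg:sieve} outputs a set $S$ with $I\subseteq S\subseteq J$ and the following property. If $U_1,\dots,U_d$ are subspaces and every $x_j$ is within $\sigma$ of their union, then there is a single index $s$ such that $\mathrm{dist}(x_j,U_s)\lesssim\epsilon_1^2$ for all $j\in S$.
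\end{lema}

\subsection{Coefficient Estimation}
For a matrix $Y$ with at least $r$ columns, let $Q(Y)$ hold its top $r$ right singular vectors. The next lemma turns a set of nearly rank $r$ into a basis, and a basis into coefficients.

\begin{lema}\label{lem:basis}
Let $\epsilon\ge\sigma$ be a fixed positive power of $\sigma$. Let $P$ be a coordinate projection with $\sv_r(PW)\ge\mu$, and assume \eqref{eq:span}.

(a) Let $Y$ have columns $y_j$, $j\in S$, of norm at most $2$, and let $\sv_{r+1}(Y)\le\epsilon$. Suppose that $\|P(y_j-Wh_j)\|\le\epsilon$ for at least $q$ indices $j\in S$. Then $B=YQ(Y)$ satisfies
\begin{equation}\label{eq:copy}
\|P(B-WM)\|\lesssim\epsilon\quad\text{for a well conditioned }M .
\end{equation}

(b) Let $B$ be any matrix satisfying \eqref{eq:copy}. If $Pe_j=0$ and $\|P(v_j-Bh)\|\lesssim\epsilon$, then $\|Mh-h_j\|\lesssim\epsilon$.
\end{lema}

For the rest of this section, $d=K$. For a sieve output $S$ and occluders $a,a'$, put $Y=P_{aa'}V_S$ and $B=YQ(Y)$. Let $\tilde h_j$ be the $h$-part of a solution of
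\begin{equation}\label{eq:dec1}
\min_{t\in[K],\,h\in\R^r}\|P_{aa't}(v_j-Bh)\| .
\end{equation}
We call the candidate $\tilde H$ \emph{accurate} if $\|M\tilde h_j-h_j\|\lesssim\epsilon_1$ for all $j$ and some well conditioned $M$.

\subsection{Isolating One Occluder}
One candidate is accurate, but a small residual in \eqref{eq:dec1} does not certify it. A wrong basis may be damaged on a further occluder, and comparing it with the truth would then involve five occluders. To stay at four, we use the candidates to group the images by type.

Draw $\omega$ uniformly from $[-m^{-1/2},m^{-1/2}]^m$. Put $y_{tj}=\omega^TP_tv_j$ if $\|P_tv_j\|\le2$, and $y_{tj}=0$ otherwise. Given $\tilde H$, let $\zeta_j=(\tilde h_j,y_{1j},\dots,y_{Kj})$. If $\tilde H$ is accurate, then $y_{tj}$ is nearly linear in $\tilde h_j$ on $I_t$. We find such a linear relation as an approximate factor of a form that nearly vanishes on the data. For $0\le l\le K$ put
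\[
D_l=K^{K+1-l},\qquad\theta_l=\epsilon_1^{(2D+3)^{l-K}/2},
\]
and let $\epsilon_2=\theta_0^{1/2}$ and $\epsilon_3=\epsilon_2^{1/2}$.

The procedure $\mathrm{Split}(J)$ takes a set $J\subseteq[n]$. For every $T\subseteq[K]$, it computes a minimizer $f_T$ in
\begin{equation}\label{eq:nu}
\nu(T)=\min_{\|f\|=1}\Big(\sum_{j\in J}f(\zeta_j)^2\Big)^{1/2},
\end{equation}
where $f$ ranges over the forms of degree $D_{|T|}$ in $h$ and $y_T=(y_t)_{t\in T}$. This is a singular value problem. For every $t\in T$, $0\le i<D$ and $j_0\in J$, it sets $\phi=\partial_{y_t}^{\,i}f_T$ and
\[
\hat\beta=-\nabla_h\phi(\zeta_{j_0})/\partial_{y_t}\phi(\zeta_{j_0}),
\]
skipping zero denominators. It then outputs the \emph{class} $(t,S)$, where
\[
S=\{j\in[n]:\|P_tv_j\|\le2,\ |y_{tj}-\hat\beta^T\tilde h_j|\le\epsilon_2\}.
\]
A class is \emph{correct} if $S\supseteq I_t$ and $\|P_te_j\|\lesssim\epsilon_2$ for all $j\in S$.

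\begin{lema}\label{lem:split}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $\tilde H$ is accurate and that
\begin{equation}\label{eq:omega}
|\omega^TP_te_j|\ge\frac{\|P_te_j\|}{2Kmn^2}\quad\text{for all }t,j .
\end{equation}
If $|J|\ge q$, then $\mathrm{Split}(J)$ outputs a correct class $(t,S)$ with $J\cap I_t\ne\emptyset$.
\end{lema}

Algorithm \ref{alg:main} collects the classes of all candidates, whether correct or not, and intersects them greedily. It never decides which ones are correct. Their presence in the list forces the final intersection to have its errors in one occluder, up to the tolerance.

\begin{algorithm}
\caption{Recovery under the Four-Occluder Condition}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $V$, $r$, $\sigma$, $\Omega_1,\dots,\Omega_K$.
\STATE For each $a\in[K]$, run Algorithm \ref{alg:sieve} on $x_j=P_av_j$ with $d=K$. For each output $S$ with $|S|\ge r$ and each $a'\in[K]$, compute a candidate $\tilde H$ by \eqref{eq:dec1}.
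\STATE Draw $\omega$. For each candidate, call $\mathrm{Split}([n])$. Whenever $\mathrm{Split}(J)$ outputs $(t,S)$, call $\mathrm{Split}(J\setminus S)$, to a total depth of $K$.
\STATE Let $\mathcal L$ be the list of all classes found that satisfy $\sv_{r+1}(P_tV_S)\le\epsilon_3$. Set $S^*=[n]$ and $\mathcal T=\emptyset$.
\STATE While some $(t,S)\in\mathcal L$ has $t\notin\mathcal T$ and $|S\cap S^*|\ge|S^*|/(2K)$, replace $S^*$ by $S\cap S^*$ and add $t$ to $\mathcal T$.
\STATE Pick any $s\in\mathcal T$ and set $\hat W=V_{S^*}Q(P_sV_{S^*})$.
\STATE For each $j$, obtain $\hat h_j$ by minimizing $\|P_{aa'}(v_j-\hat Wh)\|$ over $a,a'\in[K]$ and $h\in\R^r$.
\ENSURE $\hat W$, $\hat H$.
\end{algorithmic}
\end{algorithm}

For fixed $K$ there are $O(n^K)$ candidates, and each yields $O(n^K)$ classes. All tensors and forms have bounded degree, so the total cost is polynomial in $m$ and $n$.

\section{Related Work}\label{sec:related}

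\subsection{Robust NMF and Occlusion Models}
The models in \cite{lam,du,guan} have the form \eqref{eq:loss}, and their handling of occlusion is supported by experiments. Sparse representation \cite{wright} and its Markov random field refinement \cite{zhou} remove occlusions from a test image, given a clean dictionary. When $W$ is known, the coefficients are determined exactly when no nonzero vector of $U$ is supported on two occluders. This is the classical criterion for burst error correction \cite{reiger}. Theorem \ref{thm:ident} shows that not knowing $W$ doubles this number. Covering conditions of a similar kind appear in the adversary structures of Hirt and Maurer \cite{hirt}.

\subsection{Robust PCA}
For incoherent matrices, Cand\`es \textit{et al}. \cite{candes} correct a constant fraction of errors at uniformly random positions. For arbitrary positions, the guarantees in \cite{hsu,netrapalli} allow a fraction $O(1/r)$ of each row and column. Pimentel-Alarc\'on and Nowak \cite{pimentel} replace incoherence by general position, as we do, but their errors must be sparse enough for clean submatrices to be found by sampling. Kong \textit{et al}. \cite{kong} allow adversarial values on a few randomly chosen coordinates of each sample. None of these results covers an adversarial block of constant relative area at growing rank.

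\subsection{Robust Subspace Recovery}
After one occluder is deleted, our clean images are inliers among a majority of outliers. Hardt and Moitra \cite{hardt} solve such problems when the outliers are in general position. Bhaskara \textit{et al}. \cite{bhaskara} use tensor powers, as we do, with randomly perturbed outliers. List-decodable subspace recovery \cite{raghavendra,bakshi} allows arbitrary outliers. For Gaussian coefficients that are independent of the occluder positions, it would supply a list like the one in our first step. Its high-accuracy guarantee, however, needs certifiably anti-concentrated inliers, and its exponent grows with the degree of the certificate \cite{bakshi}. We use the structure of the occlusions in place of that assumption, so our exponents do not depend on the coefficient distribution or on $\rho$.

\subsection{Algebraic Methods}
The closest techniques are generalized PCA \cite{vidal} and its filtrated version \cite{tsakiris}. We take from them the ideas of fitting forms that vanish on a union of subspaces, differentiating those forms, and filtering from a reference point. Linearizing a product of error constraints also appears in Arora and Ge \cite{arorage}. Interpolating and then extracting a factor follows Sudan \cite{sudan}, and our random references are a form of dependent random choice \cite{fox}.

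The guarantees in \cite{vidal,tsakiris} need the data to be in general position inside the subspaces, so that every form vanishing on the data vanishes on their union. Here the subspaces are $U+\R^{\Omega_t}$, and the adversary decides where in them the data lie. Lemmas \ref{lem:sieve} and \ref{lem:split} assume genericity only of the clean coefficients, and they come with noise bounds.

\section{Verification for Occlusion Shapes}\label{sec:shapes}
We now check the hypotheses for concrete shapes on an $N\times N$ grid, so that $m=N^2$. We say that $W$ is in \emph{general position} if every $r$ of its rows are linearly independent. This section is analytical, and we report no experiments.

\subsection{Convex Occlusion}
Rounding a convex set outward to a coarse grid adds little area, and a fixed grid has a bounded number of unions of cells. This is where contiguity enters.

\begin{cor}\label{cor:convex}
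Fix $k\ge1$ and $\varepsilon>0$. Let $\sigma=0$, let $W$ be in general position, and let $H$ have a joint density. Suppose that each error is supported on a union of $k$ convex sets that contains at most $\alpha m$ pixels. There is $C=C(k,\varepsilon)$ such that, if
\[
r\le(1-4\alpha-\varepsilon)m\quad\text{and}\quad n\ge Cr^C,
\]
then for almost every $H$ and every attack, the row space of $H$ is recovered exactly in polynomial time with probability at least $1-1/n$.

Conversely, for $b\times b$ blocks with $2b\le N$ and $\alpha=b^2/m$, the four-occluder condition fails for every $W$ once $r>(1-4\alpha)m$.
\end{cor}

Smaller families of shapes can exceed a quarter of the area. Place five small patches at the corners and the center, and suppose that $W$ has rank $r$ on each. Let $\Omega_t$ be the complement of the four patches other than the $t$-th. Any four of these occluders leave one patch visible, so Theorem \ref{thm:main} applies with $K=5$ to all occlusions that meet at most one patch. When the patches have side $o(N)$, these include discs of diameter $(1-o(1))N/\sqrt2$, which cover almost $\pi/8\approx39\%$ of the image.

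\subsection{Block Occlusion}
If the image is determined by each of several separate patches, a much lower degree suffices.

\begin{thm}\label{thm:patch}
Fix $k\ge1$ and put $K=\binom{7k+1}{k}$. Suppose that $7k+1$ disjoint sets of pixels (patches) are given, that the restriction of $W$ to each has $\sv_r\ge\mu$, and that the support of each $e_j$ meets at most $k$ of them. Let $H$ be $(k+1,q,\lambda)$-generic with $n\ge K^2q$. There are $c,C>0$, depending only on $k$, such that for $\sigma\le(\mu\lambda/(2mn))^C$ a polynomial-time algorithm returns, with probability at least $1-e^{-n}$, a matrix $\hat H\in\R^{r\times n}$ with $\max_j\|M\hat h_j-h_j\|\le\sigma^c$ for some invertible $M$.
\end{thm}

Consider one $b\times b$ block per image, and let $p=\lceil\sqrt r\rceil$. If $b\le(N-3p)/2$, we can place nine $p\times p$ patches in a grid with gaps of $b$ pixels, and no block meets two of them. Take $k=1$ and use eight of the patches. For $\sigma=0$, $W$ in general position and $H$ with a joint density, Lemma \ref{lem:generic}(a) shows that quadratic forms and
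\[
n\ge32\,r(r+1)
\]
images suffice. For $b\ge N/2$, four blocks cover the image and Theorem \ref{thm:ident}(b) applies. The critical block side is therefore $N/2-O(\sqrt r)$. For the $32\times32$ images of \cite{guan}, no worst-case guarantee is possible from $b=16$ onward. This does not conflict with the results reported there, since those blocks were placed at random and had a constant value.

\section{Conclusion}\label{sec:conc}
For generic coefficients and a fixed number of occluders, the coefficients of adversarially occluded images can be recovered in polynomial time, from polynomially many images, under exactly the condition that makes them identifiable. Entrywise losses can fail long before this limit. Our guarantees have three main restrictions. The exponents in Theorem \ref{thm:main} grow quickly with $K$, the dense noise must be polynomially small, and genericity excludes coefficients that vanish exactly in a large fraction of the images. We do not know whether these restrictions can be removed.

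\appendices

\section{Proof of Lemma \ref{lem:generic}}
(a) The determinant of the $N_D$ monomials of degree $D$, evaluated at $N_D$ columns, is a nonzero polynomial in those columns. So almost surely no nonzero form vanishes on $N_D$ columns. Compactness of the unit sphere of forms gives $\lambda$.

(b) We use the Carbery--Wright inequality \cite{carbery}: if $\xi$ is log-concave and $g$ is a polynomial of degree at most $D$ with $\mathbb Eg(\xi)^2>0$, then
\[
\Pr\big[|g(\xi)|\le u(\mathbb Eg(\xi)^2)^{1/2}\big]\le CDu^{1/D}
\]
for all $u>0$ and an absolute constant $C$.

Let $\|f\|=1$ and $g(\xi)=f(\bar h_j+\rho\xi)$, with $\xi$ uniform on $[0,1]^r$. The part of $g$ of degree $D$ is $\rho^Df$. The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ has leading coefficient $\sqrt{2i+1}\binom{2i}{i}\le4^i$. Expanding $g$ in products of these polynomials and keeping the terms of degree $D$ gives $(\mathbb Eg^2)^{1/2}\ge(\rho/4)^D$. Hence $\Pr[|f(h_j)|\le2\lambda]\le\delta/4$ when $c$ is small.

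By the Chernoff bound, this event occurs for $\delta n$ or more columns with probability at most $e^{-\delta n/3}$. The unit forms have a $\lambda$-net of size at most $(3/\lambda)^{N_D}$, and $|f(h_j)-f'(h_j)|\le\|f-f'\|$. A union bound over the net finishes the proof. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:ident} and \ref{thm:loss}}
\textit{Theorem \ref{thm:ident}(a).} Let $t'_j$ be the types in the second explanation. Some set $I$ of $r$ images has a common pair $(t_j,t'_j)=(s,s')$. Then $P_{ss'}WH_I=P_{ss'}W'H'_I$. The left side has rank $r$, so $H'_I$ is invertible and $P_{ss'}W'=P_{ss'}WM$ with $M=H_I(H'_I)^{-1}$. For any $j$, put $P=P_{ss't_jt'_j}$. Then $PWh_j=PW'h'_j=PWMh'_j$, and so $h_j=Mh'_j$.

\textit{Theorem \ref{thm:ident}(b).} Choose $x\ne0$ such that $Wx$ is supported on four occluders. Call them $\Omega_1,\dots,\Omega_4$, allowing repetition. For small $\eta>0$ put
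\[
M=\Id+\eta xx^T,\qquad G=\Id+\sqrt\eta\,\mathbf 1\mathbf 1^T .
\]
Let $\tilde W$ agree with $WM$ on $\Omega_1\cup\Omega_2$ and with $W$ elsewhere. Outside all four occluders, $WM=W$. Hence $\tilde W$ agrees with $WM$ outside $\Omega_3\cup\Omega_4$.

Put $W'=\tilde WG$. Put $h'_j=G^{-1}h_j$ for $j\le n/2$ and $h'_j=G^{-1}M^{-1}h_j$ otherwise. For small $\eta$, both $G$ and $MG$ are non-negative, so $W'\ge0$. Also $H'\to H$ as $\eta\to0$, so $H'>0$.

For $j\le n/2$, the vectors $Wh_j$ and $W'h'_j$ differ only on $\Omega_1\cup\Omega_2$. Let $v_j$ equal $W'h'_j$ on $\Omega_1$ and $Wh_j$ elsewhere. It differs from $Wh_j$ only on $\Omega_1$, and from $W'h'_j$ only on $\Omega_2$. For $j>n/2$, do the same with $\Omega_3$ and $\Omega_4$. Both pairs now explain $V\ge0$. Each half of the columns of $H$ spans $\R^r$, so $H'=AH$ would force $G^{-1}=A=G^{-1}M^{-1}$. This is impossible because $M\ne\Id$. \hfill$\blacksquare$

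\textit{Theorem \ref{thm:loss}.} Let $\chi$ be the indicator of $\lceil n/4\rceil$ images, let $\Gamma=1+1/\lambda$, and put $V=WH+\Gamma\mathbf 1_\Omega\chi^T$. Suppose that $H'$ has the row space of $H$. Each row of the residual in $\Omega$ then has entries $\Gamma\chi_j-x^Th_j$ for some $x$. If $\|x\|\le1/\lambda$, these entries are at least $1$ on all altered images. If $\|x\|>1/\lambda$, they have magnitude at least $1$ on all but $q$ of the other images. In both cases at least $n/4$ entries have magnitude at least $1$. The cost is thus at least $|\Omega|n\psi(1)/4>sn\psi(1)$.

Now replace the sparse column of $W$ by $\mathbf 1_\Omega$ and the matching row of $H$ by $\Gamma\chi^T$. The residual has at most $sn$ nonzero entries, all in $[0,1]$. This feasible pair costs at most $sn\psi(1)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:sieve}}
Note that $I\subseteq J$ and $\|F(y_1,\dots,y_d)\|\le\prod_i\|y_i\|$. Since $\|\Pi\Sigma\Pi\|\le\sigma$, we have
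\begin{equation}\label{eq:diag}
\|F(x_j,\dots,x_j)\|\le\sqrt\sigma=\tau_0\qquad(j\in J).
\end{equation}

\textit{Step 1: good references.} For $0\le l<d$ and $\mathbf j\in J^l$, put
\[
g_{\mathbf j}(h)=F(x_{j_1},\dots,x_{j_l},Ah,\dots,Ah).
\]
Each coordinate of $g_{\mathbf j}$ is a form of degree $d-l$. Let $[g_{\mathbf j}]$ be the largest norm of these forms. The symmetric tensor of a form has Frobenius norm at most the norm of the form. Therefore
\begin{equation}\label{eq:polar}
\|F(x_{j_1},\dots,x_{j_l},Au_1,\dots,Au_{d-l})\|\lesssim[g_{\mathbf j}]
\end{equation}
whenever all $\|u_i\|\le1$.

Call $R$ \emph{good} if $R\subseteq I$ and, for every such $\mathbf j$, some $i\in R$ has $\|g_{\mathbf j}(h_i)\|\ge\lambda[g_{\mathbf j}]$. There are at most $dn^{d-1}$ tuples. By genericity, the inequality fails for each tuple on less than a fraction $q/|I|\le1/K$ of $I$. Given $R\subseteq I$, the probability that $R$ is not good is thus at most $dn^{d-1}K^{-\kappa}\le1/2$. So a trial is good with probability at least $K^{-\kappa}/2\ge1/(4Kdn^{d-1})$, and some trial is good with probability at least $1-e^{-n}$. Fix such a trial.

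\textit{Step 2: clean vectors survive.} We show by induction that $I\subseteq S_l$ for $l\le d$, and that
\begin{equation}\label{eq:inv}
[g_{\mathbf j}]\lesssim\tau_l\quad\text{for all }\mathbf j\in(S_l)^l,\ l<d .
\end{equation}
For $i\in I$, exchanging $x_i$ and $Ah_i$ in the arguments of $F$ changes its value by $O_*(\sigma)$. For $l=0$, \eqref{eq:diag} thus gives $\|g_\emptyset(h_i)\|\lesssim\tau_0$ for $i\in R$, and goodness gives \eqref{eq:inv}.

Let $l\ge1$ and $j\in I$. By \eqref{eq:polar} and \eqref{eq:inv} at level $l-1$, every quantity tested for $j$ at level $l$ is $\lesssim\tau_{l-1}$. By \eqref{eq:absorb} it is at most $\tau_l$, so $j\in S_l$. If $l<d$ and $\mathbf j\in(S_l)^l$, the test gives $\|g_{\mathbf j}(h_i)\|\lesssim\tau_l$ for all $i\in R$. Goodness again gives \eqref{eq:inv}.

Put $S=S_d$. The last test gives
\begin{equation}\label{eq:clique}
\|F(x_{j_1},\dots,x_{j_d})\|\le\tau_d\qquad(j_1,\dots,j_d\in S).
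\end{equation}

\textit{Step 3: one subspace suffices.} Let $a_s=\max_{j\in S}\mathrm{dist}(x_j,U_s)$. We may assume that all $a_s>0$. Choose $j_s\in S$ and a unit vector $\pi_s\perp U_s$ with $\pi_s^Tx_{j_s}=a_s$. Let $f$ be the symmetrization of $\pi_1\otimes\cdots\otimes\pi_d$. This tensor has Frobenius norm at most $1$, and $\langle f,x^{\otimes d}\rangle=\prod_s\pi_s^Tx$.

For each $j\in J$, one factor of this product has magnitude at most $\sigma$. Hence $\langle f,\Sigma f\rangle\lesssim\sigma^2$. The definition of $\Pi$ gives $f-\Pi f=O_*(\sqrt\sigma)$; if $\sigma=0$, then $f$ lies in the kernel of $\Sigma$ and $f=\Pi f$. For $x=\sum_s\xi_sx_{j_s}$ with all $|\xi_s|\le1$, multilinearity and \eqref{eq:clique} now give
\[
\prod_s|\pi_s^Tx|\le\|F(x,\dots,x)\|+O_*(\sqrt\sigma)\lesssim\tau_d .
\]
Take the $\xi_s$ independent and uniform on $[-1,1]$. Conditioning on all of them except $\xi_s$ shows that $|\pi_s^Tx|<a_s/(2d)$ has probability at most $1/(2d)$. Some choice therefore has $|\pi_s^Tx|\ge a_s/(2d)$ for all $s$. It follows that $\prod_sa_s\lesssim\tau_d$, and so $\min_sa_s\lesssim\tau_d^{1/d}=\epsilon_1^2$. \hfill$\blacksquare$

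\section{Proofs of Lemmas \ref{lem:basis} and \ref{lem:split}}
\textit{Lemma \ref{lem:basis}.} (a) Put $Q=Q(Y)$, so that $\|Y-BQ^T\|\le\epsilon$. Let $I$ be the set of indices in the hypothesis. Then $PWH_I=PB(Q^T)_I+O_*(\epsilon)$. By \eqref{eq:span}, $H_I$ has a right inverse of norm at most $1/\lambda$. Multiplying by it gives $PW=PBG+O_*(\epsilon)$ with $\|G\|\le1/\lambda$. Since $\|B\|\le2\sqrt n$, every unit vector $x$ satisfies $\mu\le2\sqrt n\|Gx\|+O_*(\epsilon)$. So $G$ is well conditioned, and we take $M=G^{-1}$.

(b) We have
\[
PW(Mh-h_j)=P(WM-B)h+P(Bh-v_j)+Pz_j .
\]
With $\Delta=\|Mh-h_j\|$, this gives $\Delta\lesssim\epsilon(1+\|h\|)\lesssim\epsilon(1+\Delta)$. By \eqref{eq:absorb}, the term in $\Delta$ on the right can be absorbed into the left. \hfill$\blacksquare$

\textit{Lemma \ref{lem:split}.} We use the following consequence of Bombieri's inequality \cite{bombieri}: forms $f,g$ of degrees $a,b$ satisfy $\|fg\|\ge\|f\|\|g\|/\sqrt{(a+b)!}$. Note also that
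\[
\epsilon_1\le\theta_K\le\dots\le\theta_0,\qquad\theta_{l+1}=\theta_l^{2D+3}.
\]
Let $M$ witness the accuracy of $\tilde H$. Put $\beta_t=M^TW^TP_t\omega$ and $L_t=y_t-\beta_t^Th$. Then $\|\beta_t\|\lesssim1$, $\|\zeta_j\|\lesssim1$, and
\begin{equation}\label{eq:L}
L_t(\zeta_j)=\omega^TP_te_j+O_*(\epsilon_1)\quad\text{if }\|P_tv_j\|\le2 .
\end{equation}
In particular, $|L_t(\zeta_j)|\lesssim\epsilon_1$ for $j\in I_t$.

\textit{Step 1: choosing the variables.} If $f(h)$ is a unit form of degree $D_0=D$, then $\|f\circ M^{-1}\|\gtrsim1$ and $f(\tilde h_j)=f(M^{-1}h_j)+O_*(\epsilon_1)$. Genericity and $|J|\ge q$ give $\nu(\emptyset)\gtrsim1$, so $\nu(\emptyset)>\theta_0$.

The form $\prod_tL_t$ has degree $D_K=K$ and norm at least $1$, and it is $O_*(\epsilon_1)$ at every $\zeta_j$. So $\nu([K])\le\theta_K$. Choose a set $T$ of the largest size $l$ such that $\nu(T)>\theta_l$. Then $l<K$. Write $\nu=\nu(T)$ and $\theta=\theta_l$.

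\textit{Step 2: choosing the type.} For each $t$, let $\nu_t$ be the minimum of $\max_{j\in J\cap I_t}|g(\zeta_j)|$ over unit forms $g(h,y_T)$ of degree $D_{l+1}$. An empty maximum is zero. The product of the $K$ minimizers has degree $D_l$ and norm $\gtrsim1$. At every $\zeta_j$ with $j\in J$, its magnitude is $\lesssim\max_t\nu_t$. Hence some $t$ has $\nu_t\gtrsim\nu>0$, and in particular $J\cap I_t\ne\emptyset$.

Fix this $t$. After multiplication by a power of one coordinate, every form $g(h,y_T)$ of degree at most $D_{l+1}$ is seen to satisfy
\begin{equation}\label{eq:dense}
\max_{j\in J\cap I_t}|g(\zeta_j)|\gtrsim\nu\|g\| .
\end{equation}
If $t\in T$, then $g=L_t$ would give $\nu\lesssim\epsilon_1$, and hence $\nu\le\theta_K\le\theta$. Therefore $t\notin T$.

\textit{Step 3: extracting the factor.} Let $f=f_{T\cup\{t\}}$. By the maximality of $l$, $|f(\zeta_j)|\le\theta^{2D+3}$ on $J$. Expand
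\[
f=\sum_{i=0}^{D_{l+1}}g_i(h,y_T)L_t^i .
\]
The change of variables from $y_t$ to $L_t$ is well conditioned, so $1\lesssim\max_i\|g_i\|\lesssim1$. Since $\epsilon_1\le\theta^{2D+3}$, we have $|g_0(\zeta_j)|\lesssim\theta^{2D+3}$ on $J\cap I_t$. By \eqref{eq:dense} and $\nu>\theta$, it follows that $\|g_0\|\lesssim\theta^{2D+2}$, and so $\|g_0\|\le\theta^{2D+1}$.

Let $i$ be the least index with $\|g_i\|>\theta^{2(D-i)+1}$. It exists because $\max_i\|g_i\|>\theta$, and $i\ge1$ by the bound on $g_0$. Both $\|g_{i-1}\|$ and $\epsilon_1$ are at most $\theta^2\|g_i\|$. By \eqref{eq:dense}, choose $j_0\in J\cap I_t$ with $|g_i(\zeta_{j_0})|\gtrsim\nu\|g_i\|$. We have
\[
\phi=\partial_{y_t}^{\,i-1}f=(i-1)!\,g_{i-1}+i!\,g_iL_t+L_t^2g',
\]
where $\|g'\|\lesssim1$. Consequently
\begin{align*}
\nabla\phi(\zeta_{j_0})&=i!\,g_i(\zeta_{j_0})\nabla L_t+O_*(\theta^2\|g_i\|)\\
&=i!\,g_i(\zeta_{j_0})\big(\nabla L_t+O_*(\theta)\big).
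\end{align*}
Since $\partial_{y_t}L_t=1$ and $\nabla_hL_t=-\beta_t$, the procedure computes a vector $\hat\beta=\beta_t+O_*(\theta_0)$.

By \eqref{eq:L} and \eqref{eq:absorb}, the corresponding class contains $I_t$. Each of its members has $|\omega^TP_te_j|\lesssim\epsilon_2$, and \eqref{eq:omega} then gives $\|P_te_j\|\lesssim\epsilon_2$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:whole}}
\textit{An accurate candidate exists.} Choose $a$ with $|I_a|\ge n/K$. Apply Lemma \ref{lem:sieve} with $x_j=P_av_j$, $A=P_aW$, $I=I_a$ and
\[
U_t=\{x:P_tx\in P_{at}U\}.
\]
Each $x_j$ is within $\sigma$ of $U_{t_j}$. So, with probability at least $1-e^{-n}$, there are an output $S\supseteq I_a$ and an index $a'$ such that all columns of $Y=P_{aa'}V_S$ are within $O_*(\epsilon_1^2)$ of $P_{aa'}U$. Then $\sv_{r+1}(Y)\le\epsilon_1$.

Lemma \ref{lem:basis}(a) gives $\|P_{aa'}(B-WM)\|\lesssim\epsilon_1$ for a well conditioned $M$. The choice $(t_j,M^{-1}h_j)$ in \eqref{eq:dec1} has residual $\lesssim\epsilon_1$, and hence so does the minimizer $(t,\tilde h_j)$. Lemma \ref{lem:basis}(b) with $P=P_{aa'tt_j}$ shows that $\tilde H$ is accurate.

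\textit{Correct classes cover almost all images.} For a fixed $x\ne0$, condition on all coordinates of $\omega$ except the one where $|x_i|$ is largest. This gives $\Pr[|\omega^Tx|<u\|x\|]\le um$. So \eqref{eq:omega} fails with probability at most $1/(2n)$, and the total failure probability is at most $e^{-n}+1/(2n)\le1/n$.

Take the accurate candidate, and follow the branch of Step 2 that always chooses the class given by Lemma \ref{lem:split}. While $|J|\ge q$, each call removes from $J$ all images of a type that was still present. Thus at most $K$ correct classes cover all but fewer than $q$ images. A correct class has $P_tV_S=P_tWH_S+O_*(\epsilon_2)$, so it belongs to $\mathcal L$.

\textit{The errors of $S^*$ lie in one occluder.} Step 4 makes at most $K$ intersections. At its end, $|S^*|\ge n/(2K)^K\ge2Kq$. One of the correct classes $(t,S)$ therefore has
\[
|S\cap S^*|\ge\frac{|S^*|-q}{K}\ge\frac{|S^*|}{2K}\ge q .
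\]
Since the loop has stopped, $t\in\mathcal T$.

For each $s\in\mathcal T$, the set $S^*$ is contained in some class of $\mathcal L$ with label $s$. So $P_sV_{S^*}$ has columns of norm at most $2$, and
\begin{equation}\label{eq:rank}
\sv_{r+1}(P_sV_{S^*})\le\epsilon_3\qquad(s\in\mathcal T).
\end{equation}
Apply Lemma \ref{lem:basis}(a) to $Y=P_tV_{S^*}$ and $P=P_t$, using the images in $S\cap S^*$. It gives $B=P_tWM'+O_*(\epsilon_3)$ with $M'$ well conditioned. Each $P_tv_j$ with $j\in S^*$ is within $\epsilon_3$ of $Bh$ for some $h$ with $\|h\|\le1$. Lemma \ref{lem:basis}(b) with $P=P_{tt_j}$ gives $M'h=h_j+O_*(\epsilon_3)$. Therefore
\begin{equation}\label{eq:pure}
\|P_t(V_{S^*}-WH_{S^*})\|\lesssim\epsilon_3 .
\end{equation}

\textit{The output is accurate.} Let $s$ be the label chosen in Step 5, which need not be $t$, and put $Q=Q(P_sV_{S^*})$. By \eqref{eq:rank} and \eqref{eq:pure},
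\[
\|P_{st}WH_{S^*}(\Id-QQ^T)\|\lesssim\epsilon_3 .
\]
As $\sv_r(P_{st}W)\ge\mu$, also $\|H_{S^*}(\Id-QQ^T)\|\lesssim\epsilon_3$. Now redefine $M=H_{S^*}Q$. By \eqref{eq:span}, $\sv_r(M)\ge\lambda/2$, and $\|M\|\le\sqrt n$. Multiplying \eqref{eq:pure} by $Q$ gives $\|P_t(\hat W-WM)\|\lesssim\epsilon_3$.

In Step 6, the choice $(t,t_j,M^{-1}h_j)$ has residual $\lesssim\epsilon_3$, and hence so does the minimizer $(a,a',\hat h_j)$. Lemma \ref{lem:basis}(b) with $P=P_{aa'tt_j}$ gives $\|M\hat h_j-h_j\|\lesssim\epsilon_3$. By \eqref{eq:absorb}, this proves \eqref{eq:main} with $\sigma^{c_K}=\epsilon_3^{1/2}$. The running time was bounded in Section \ref{sec:alg}. \hfill$\blacksquare$

\textit{Corollary \ref{cor:whole}.} Here $H=M\hat H$ exactly. Fix a pixel $i$ and let $w$ be row $i$ of $W$. For each $(t,S)\in\mathcal L$, regress row $i$ of $V_S$ on $\hat H_S$ by least squares.

At least $Kq$ of the images in (ii) lie in the covering correct classes, so one such class $(t,S)$ contains $q$ of them. Their errors are supported on $\Omega_t$, which forces $i\notin\Omega_t$. Pixel $i$ is thus clean throughout $S$, and this regression returns $wM$.

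Select any of the computed rows that fits more than $n/2$ entries of row $i$ of $V$ exactly. By (i), $wM$ qualifies. Any qualifying row agrees with $wM$ on more than $q$ columns of $\hat H$, and so equals $wM$ by \eqref{eq:span}. Multiplying by $\hat H$ gives row $i$ of $WH$. \hfill$\blacksquare$

\section{Proofs of Corollary \ref{cor:convex} and Theorem \ref{thm:patch}}
\textit{Corollary \ref{cor:convex}.} Let $g=\lceil128k/\varepsilon\rceil$. If $N\le g$, take single pixels as cells. Otherwise divide the image into a $g\times g$ grid of rectangular cells with sides at most $2N/g$.

A convex set may be replaced by the convex hull of its pixels. Its boundary then consists of four monotone paths, each of which meets at most $2g$ cells. So at most $8g$ cells are partly inside and partly outside it. Rounding an occlusion outward to a union of cells adds at most $8gk\cdot4m/g^2\le\varepsilon m/4$ pixels.

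Take as occluders all unions of cells with at most $(\alpha+\varepsilon/4)m$ pixels, repeated if necessary so that $K=2^{g^2}$. Any four of them leave at least $r$ pixels, so general position gives the four-occluder condition. Lemma \ref{lem:generic}(a) and Theorem \ref{thm:main} now apply.

For the converse, four disjoint blocks leave $m-4b^2<r$ pixels, on which $W$ cannot have rank $r$. \hfill$\blacksquare$

\textit{Theorem \ref{thm:patch}.} We use the conventions of Section \ref{sec:alg} with $d=k+1$. Assign to each image, as its type, a set of $k$ patches that includes all its damaged patches.

The algorithm drops $k$ patches in each of the $K$ possible ways. It runs Algorithm \ref{alg:sieve} on the restriction of the images to the other $6k+1$ patches. It then looks for an output $S$ with $|S|\ge n/K$, and a set $\mathcal X$ of $4k+1$ retained patches, such that the restriction $Y$ of $V_S$ to $\mathcal X$ has $\sv_{r+1}(Y)\le\epsilon_1$. It takes any such pair and puts $B=YQ(Y)$. Finally, it obtains $\hat h_j$ by minimizing the norm of $v_j-Bh$ on $2k+1$ patches of $\mathcal X$, over $h$ and over the choice of patches.

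We first show that such a pair exists. Drop the most frequent type and take $S$ from Lemma \ref{lem:sieve}. Call two retained patches a \emph{good pair} if, on their union, every $v_j$ with $j\in S$ is within the bound $O_*(\epsilon_1^2)$ of that lemma from the restriction of $U$. Given $k+1$ disjoint pairs, each image is undamaged on one of them. By the lemma, one of them is good. A maximal family of disjoint bad pairs thus has at most $k$ members. Removing it leaves at least $4k+1$ patches, any two of which form a good pair. Let $\mathcal X$ consist of $4k+1$ of them.

Each $j\in S$ is undamaged on some patch of $\mathcal X$, and that patch determines $h_j$ with margin $\mu$. Pairing it with each of the others gives $v_j=Wh_j+O_*(\epsilon_1^2)$ on all of $\mathcal X$. So $(S,\mathcal X)$ passes the test.

Now consider any pair that passes. Since $|S|\ge Kq$, some $q$ images of $S$ share a type. By Lemma \ref{lem:basis}(a), $B=WM+O_*(\epsilon_1)$ on at least $3k+1$ patches of $\mathcal X$, with $M$ well conditioned. Any image $j$ is undamaged on $2k+1$ of these, so its minimal residual is $\lesssim\epsilon_1$. Two sets of $2k+1$ patches in $\mathcal X$ share a patch. Lemma \ref{lem:basis}(b) on that patch gives $\|M\hat h_j-h_j\|\lesssim\epsilon_1$, which is at most $\epsilon_1^{1/2}$ by \eqref{eq:absorb}. \hfill$\blacksquare$

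\begin{thebibliography}{99}
\bibitem{lee} D.~D. Lee and H.~S. Seung, ``Learning the parts of objects by non-negative matrix factorization,'' \emph{Nature}, vol.~401, pp.~788--791, 1999.
\bibitem{ar} A.~Martinez and R.~Benavente, ``The AR face database,'' CVC Technical Report 24, 1998.
\bibitem{lam} E.~Y. Lam, ``Non-negative matrix factorization for images with Laplacian noise,'' in \emph{IEEE Asia Pacific Conference on Circuits and Systems}, 2008.
\bibitem{du} L.~Du, X.~Li, and Y.-D. Shen, ``Robust nonnegative matrix factorization via half-quadratic minimization,'' in \emph{Proc. ICDM}, 2012.
\bibitem{guan} N.~Guan, T.~Liu, Y.~Zhang, D.~Tao, and L.~S. Davis, ``Truncated Cauchy non-negative matrix factorization,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~41, no.~1, 2019. arXiv:1906.00495.
\bibitem{candes} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
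\bibitem{hsu} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``Robust matrix decomposition with sparse corruptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.
\bibitem{netrapalli} P.~Netrapalli, U.~N. Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain, ``Non-convex robust PCA,'' in \emph{Proc. NIPS}, 2014.
\bibitem{gillis} N.~Gillis and R.~Luce, ``Robust near-separable nonnegative matrix factorization using linear optimization,'' \emph{J. Mach. Learn. Res.}, vol.~15, pp.~1249--1280, 2014.
\bibitem{wright} J.~Wright, A.~Y. Yang, A.~Ganesh, S.~S. Sastry, and Y.~Ma, ``Robust face recognition via sparse representation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~31, no.~2, 2009.
\bibitem{zhou} Z.~Zhou, A.~Wagner, H.~Mobahi, J.~Wright, and Y.~Ma, ``Face recognition with contiguous occlusion using Markov random fields,'' in \emph{Proc. ICCV}, 2009.
\bibitem{reiger} S.~H. Reiger, ``Codes for the correction of `clustered' errors,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~1, 1960.
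\bibitem{hirt} M.~Hirt and U.~Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \emph{J. Cryptology}, vol.~13, no.~1, 2000.
\bibitem{pimentel} D.~Pimentel-Alarc\'on and R.~Nowak, ``Random consensus robust PCA,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{kong} W.~Kong, M.~Qiao, and R.~Sen, ``A combinatorial approach to robust PCA,'' arXiv:2311.16416, 2023.
\bibitem{hardt} M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.
\bibitem{bhaskara} A.~Bhaskara, A.~Chen, A.~Perreault, and A.~Vijayaraghavan, ``Smoothed analysis in unsupervised learning via decoupling,'' in \emph{Proc. FOCS}, 2019. arXiv:1811.12361.
\bibitem{raghavendra} P.~Raghavendra and M.~Yau, ``List decodable subspace recovery,'' in \emph{Proc. COLT}, 2020.
\bibitem{bakshi} A.~Bakshi and P.~K. Kothari, ``List-decodable subspace recovery: Dimension independent error in polynomial time,'' in \emph{Proc. SODA}, 2021. arXiv:2002.05139.
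\bibitem{vidal} R.~Vidal, Y.~Ma, and S.~Sastry, ``Generalized principal component analysis (GPCA),'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~27, no.~12, 2005.
\bibitem{tsakiris} M.~C. Tsakiris and R.~Vidal, ``Filtrated algebraic subspace clustering,'' \emph{SIAM J. Imaging Sci.}, vol.~10, no.~1, 2017. arXiv:1506.06289.
\bibitem{arorage} S.~Arora and R.~Ge, ``New algorithms for learning in presence of errors,'' in \emph{Proc. ICALP}, 2011.
\bibitem{sudan} M.~Sudan, ``Decoding of Reed Solomon codes beyond the error-correction bound,'' \emph{J. Complexity}, vol.~13, no.~1, 1997.
\bibitem{fox} J.~Fox and B.~Sudakov, ``Dependent random choice,'' \emph{Random Structures \& Algorithms}, vol.~38, 2011.
\bibitem{carbery} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol.~8, pp.~233--248, 2001.
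\bibitem{bombieri} B.~Beauzamy, E.~Bombieri, P.~Enflo, and H.~L. Montgomery, ``Products of polynomials in many variables,'' \emph{J. Number Theory}, vol.~36, pp.~219--245, 1990.
\end{thebibliography}

\end{document}
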